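# Testing quantum states from a three-copy spectral gap: a sharp transition at 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briët, Castro-Silva, Walter and Witteveen test Gaussianity through a general criterion: a two-copy projective test is robust if the second eigenvalue $\alpha$ of a three-copy operator is below $2/3$. We determine what this eigenvalue implies about sample complexity. For pure states in dimension $d$, fixed $\alpha$, and small constant distance and error, the worst-case number of copies is $\Theta(1)$ for $\alpha<2/3$, $\Theta(\sqrt d)$ for $\alpha=2/3$, and $\Theta(d)$ for $\alpha>2/3$. We also find the optimal dependence on distance and error. For $1/3\le\alpha<2/3$, we show that a state of fidelity $F$ with the target set passes the two-copy test with probability at most $3\alpha-1+(2-3\alpha)F^2$. Equality occurs with arbitrarily small $F$ for $\alpha=1/3,\,4/9,\,1/2,\,5/9$. The upper bounds rest on a spectral inequality that passes from three copies to any number of copies.

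## 1 Introduction

Many families of pure states can be recognized from two copies. There is a projection $P$ on $\mathcal H^{\otimes2}$, commuting with the swap, such that the family is
$$\mathcal G=\{\psi: p(\psi)=1\},\qquad p(\psi)=\langle\psi^{\otimes2}|P|\psi^{\otimes2}\rangle .$$
Product states, Slater determinants and fermionic Gaussian states are examples. Let $F(\psi)=\sup_{\phi\in\mathcal G}|\langle\phi|\psi\rangle|$, and call $\psi$ *$\varepsilon$-far* if $F(\psi)^2\le1-\varepsilon^2$. We call the test $P$ *$\alpha$-gapped* if
$$S=\tfrac13(P_{12}+P_{13}+P_{23})$$
has spectrum in $[0,\alpha]\cup\{1\}$ on $\operatorname{Sym}^3(\mathcal H)$.

Briët, Castro-Silva, Walter and Witteveen [1] proved by a gradient flow argument that, for $\alpha<2/3$,
$$F(\psi)^2\ge1-\frac{2}{2-3\alpha}\,(1-p(\psi)).\tag{1.1}$$
Hence $O\big(\frac{\log(1/\delta)}{(2-3\alpha)\varepsilon^2}\big)$ copies suffice to test $\mathcal G$ with error $\delta$. Their Gaussianity tests rest on the cases $\alpha=7/12$ and $\alpha=1/2$. The bound says nothing when $\alpha\ge2/3$ or when $p(\psi)\le3\alpha/2$. We ask how much of this is a limitation of the proof.

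A *tester* for $\mathcal G$ is any joint measurement on $n$ copies that accepts states in $\mathcal G$ and rejects $\varepsilon$-far pure states, each with probability at least $1-\delta$. Let $\mathcal N(\alpha,d,\varepsilon,\delta)$ be the least $n$ that suffices for every $\alpha$-gapped test with $\mathcal G\neq\emptyset$ and $\dim\mathcal H\le d$.

**Theorem 1.1 (Sample complexity from the spectral gap).** *Let $d\ge3$, $0<\varepsilon\le\frac12$, $0<\delta\le\frac1{10}$ and $L=\log\frac1\delta$. The following hold with absolute constants.*

1. *If $\frac13\le\alpha<\frac23$ and $d\ge\frac2{2-3\alpha}$, then*
$$\mathcal N=\Theta\Big(\frac L{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac L{2-3\alpha}}\Big).$$
*The upper bound holds in every dimension, including infinite dimension.*
2. *If $\alpha=\frac23$, then*
$$\mathcal N=\Theta\Big(\frac{\sqrt{dL}+L}{\varepsilon^2}\Big).$$
3. *If $\frac23<\alpha\le1$, then*
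$$\Omega\Big(\frac{(\alpha-\frac23)^2d+L}{\varepsilon^2}\Big)\le\mathcal N\le O\Big(\frac{d+L}{\varepsilon^2}\Big).$$

*The testers in parts 1 and 2 never reject a state in $\mathcal G$.*

Thus the threshold $2/3$ cannot be improved by any method. At the threshold, the gap still saves a square root over tomography, and above it the worst case costs as much as tomography. Below it, the dependence on the gap is quadratically better than in [1] and enters only an additive term.

The testers in parts 1 and 2 are built from the projection onto the subspace of $n$ copies in which every pair passes $P$. We do not address the gate complexity of this measurement. Write $p_n(\psi)$ for its acceptance probability, so that $p_2=p$.

**Theorem 1.2 (Sharp soundness).** *Let $P$ be $\alpha$-gapped with $\frac13\le\alpha<\frac23$, and put $\eta=2-3\alpha$. In any dimension, for all pure states $\psi$ and all $n\ge2$,*
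$$p_n(\psi)\le\prod_{k=1}^{n-1}\Big(1-\frac{k\eta\,(1-F(\psi)^2)}{1+(k-1)\eta}\Big).\tag{1.2}$$
*In particular,*
$$p(\psi)\le3\alpha-1+(2-3\alpha)F(\psi)^2.\tag{1.3}$$
*There are examples with equality for all $n$ simultaneously in each of the following cases:*

- *$\alpha\in\{\frac13,\frac49,\frac12,\frac59\}$ and $F^2=1/r$, for any integer $r\geq1$;*
- *$\alpha=\frac23(1-\frac1D)$ and $F^2=\frac12$, for any integer $D\ge2$.*

Inequality (1.3) halves the constant in (1.1), and it is informative as soon as $p>3\alpha-1$. For fermionic and mean-zero bosonic Gaussian states it reads $p\le(3+F^2)/4$. It therefore certifies constant overlap with a Gaussian state from any constant acceptance probability above $3/4$, whereas [1] needs $7/8$. We prove that the cutoff $3\alpha-1$ is optimal only for the four values of $\alpha$ listed, and make no such claim for the Gaussian tests.

### 1.1 Techniques

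Gradient flow can stall at $p=3\alpha/2$, because critical points occur there (Section 4.2). We instead add copies of $\psi$ one at a time, and follow the probability that the new copy fails the test given that the earlier ones passed.

The growth of this probability is controlled by the second eigenvalue of a compressed swap operator. We bound that eigenvalue at level $n$ by
$$\mu_n=\frac{1-\eta}{n(1+(n-2)\eta)}.$$
For $\alpha<2/3$ these numbers are summable, so the failure probability grows by a bounded factor over infinitely many steps. In the limit it bounds $1-F^2$.

For $\alpha=2/3$ we have $\mu_n=1/n$, which is not summable. We then alternate between adding copies and measuring half of them. This produces a convergent sequence of states whose limit lies in $\mathcal G$.

For $\alpha>2/3$ we show that the gap is no constraint at all. Every finite-dimensional two-copy test can be made $\alpha$-gapped by enlarging the dimension by a factor depending only on $\alpha$. We apply this to a test built from a sparse code.

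### 1.2 Prior work

Iyer et al. [2] and Yaghubi Rad et al. [3] independently developed the gradient flow method, and [3] also uses many-copy projections for tolerant testing at small distances. West and Larocca [4] obtain $1-p\ge(1-F^2)/8$ for fermions by a path argument. For the product test [5], Beckey, Jeronimo and Wu [6] found the exact two-copy soundness curve, which is at least as strong as (1.3) for that test. Its many-copy version is studied in [7]. Our bounds use nothing about a test except its gap.

Lemma 3.1 is Caputo's reduction to three particles [8]. The compressed swap is the analogue of the correlation operator of Carlen, Carvalho and Loss [9], and for the Kac walk $\mu_n=3/(n(n+2))$ is the eigenvalue they computed. Our induction is modeled on Oppenheim's trickle-down theorem [10]. His recursion gives bounds that increase with $n$, and the new step is to obtain decay by combining it with Caputo's bound. Lemma 4.1 uses the standard algebra of a subproduct system [11], and Lemma 5.1 is a form of the de Finetti argument in [12].

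The lower bound in part 1 is related to distinguishing real from complex random states [13], and that in part 2 is a birthday argument. Part 3 uses sparse codes [14] and phase states with limited independence [15]. See [16] for other lower bounds on testing phase states.

## 2 Preliminaries

Let $W_{ab}$ swap copies $a$ and $b$, and let $\Sigma_n$ project onto $\operatorname{Sym}^n(\mathcal H)$. Replacing $P$ by $P\Sigma_2$ changes neither $p$ nor the restriction of $S$ to $\operatorname{Sym}^3(\mathcal H)$. We therefore assume $P\le\Sigma_2$ and put $Q=\Sigma_2-P$. If $\mathcal G$ is empty, we set $F=0$.

The main theorem of [1] assumes the gap on all of $\mathcal H^{\otimes3}$. With our convention, $S\le\frac12$ on the orthogonal complement of the symmetric subspace, so the two hypotheses agree for $\alpha\ge\frac12$.

For a set $A$ of copies, let $\Pi_A$ project onto the intersection of the ranges of $P_{ab}$ over distinct $a,b\in A$. Write $\Pi_n=\Pi_{\{1,\dots,n\}}$ and $V_n=\operatorname{ran}\Pi_n\subseteq\operatorname{Sym}^n(\mathcal H)$, with $V_0=\mathbb C$ and $V_1=\mathcal H$. Then $p_n(\psi)=\|\Pi_n\psi^{\otimes n}\|^2$, which equals $1$ on $\mathcal G$.

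For a projection $R\le\Sigma_2$, let $M_R=R_{12}W_{23}R_{12}$, acting on $(\operatorname{ran}R)\otimes\mathcal H$.

**Lemma 2.1.** *On $\operatorname{Sym}^3(\mathcal H)$, the nonzero spectrum of $S$ equals that of $(I+2M_P)/3$, and the nonzero spectrum of $I-S$ equals that of $(I+2M_Q)/3$.*

*Proof.* On this space, $S=\Sigma_3P_{12}\Sigma_3$ and $I-S=\Sigma_3Q_{12}\Sigma_3$. The operators $\Sigma_3R_{12}\Sigma_3$ and $R_{12}\Sigma_3R_{12}$ have the same nonzero spectrum. Expanding $\Sigma_3$ into permutations shows that the latter is $(R_{12}+2M_R)/3$. ∎

**Lemma 2.2.** *Under the assumptions of Theorem 1.1, $\mathcal N\ge L/(6\varepsilon^2)$ for every $\alpha\ge\frac13$.*

*Proof.* The test $P=|00\rangle\langle00|$ on a qubit is $\frac13$-gapped and has $\mathcal G=\{|0\rangle\}$. By the Helstrom bound, distinguishing $|0\rangle$ from a state at trace distance $\varepsilon$ requires $(1-\varepsilon^2)^n\le4\delta$. ∎

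## 3 From three copies to $n$ copies

Throughout this section, $P$ is $\alpha$-gapped with $\frac13\le\alpha\le\frac23$. For $n\geq2$, set
$$\eta=2-3\alpha,\qquad\beta=1-\eta,\qquad\gamma_n=1+(n-2)\eta,\qquad\mu_n=\frac{\beta}{n\gamma_n}.$$
We will use the identity
$$1-\mu_n=\frac{(n-1)\gamma_{n+1}}{n\gamma_n}.\tag{3.1}$$

**Lemma 3.1 (cf. [8]).** *For $n\ge3$, the operator $H_n=\sum_{a<b}(I-P_{ab})$ satisfies $H_n\ge\gamma_n(I-\Pi_n)$ on $\operatorname{Sym}^n(\mathcal H)$.*

*Proof.* For a triple $T$ of copies, let $H_T$ be the sum of the three terms inside $T$. Terms on disjoint pairs commute, so their products are positive. Expanding the square therefore gives
$$H_n^2\ge H_n+\sum_T(H_T^2-H_T).$$
On symmetric vectors, $H_T$ has spectrum in $\{0\}\cup[1+\eta,3]$, so $H_T^2-H_T\ge\eta H_T$. Since $\sum_TH_T=(n-2)H_n$, we get $H_n^2\ge\gamma_nH_n$. The kernel of $H_n$ is $V_n$. ∎

Let $M_n$ be the compression of $W_{n,n+1}$ to $V_n\otimes\mathcal H$. It is a self-adjoint contraction that fixes $V_{n+1}$ pointwise.

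**Theorem 3.2 (Spectral bound for $n$ copies).** *For every $n\ge2$, the spectrum of $M_n$ on the orthogonal complement of $V_{n+1}$ in $V_n\otimes\mathcal H$ lies in $[-\frac1n,\mu_n]$.*

*Proof.* Let $f\in V_n\otimes\mathcal H$ be a unit vector orthogonal to $V_{n+1}$, and put $m=\langle f|M_n|f\rangle$. Define $f_a=W_{a,n+1}f$ for $a\le n$ and $f_{n+1}=f$. A permutation $\pi$ of the copies sends $f_a$ to $f_{\pi(a)}$, and $\langle f_a|f_b\rangle=m$ for $a\ne b$. The vector $\Phi=\sum_af_a$ is symmetric and orthogonal to $V_{n+1}$, with
$$\|\Phi\|^2=(n+1)(1+nm).$$
This proves $m\ge-1/n$.

We prove the upper bound by induction. A vector fixed by $M_2=M_P$ is fixed by $W_{23}$, and so lies in $V_3$. Lemma 2.1 then gives the bound $(3\alpha-1)/2=\mu_2$ for $n=2$.

Now let $n\ge3$ and $k=n-1$. Fix distinct copies $a,b,c$, let $B$ be the set of the $k$ copies other than $a$ and $c$, and define
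$$\kappa=\|P_{ac}f_a\|^2,\qquad\nu=\|\Pi_Bf_b\|^2.$$
We establish three inequalities.

*First*, $P_{ac}$ fixes $f_b$, and it commutes with $\Pi_B$, which fixes $f_a$. Hence $m=\langle\Pi_Bf_b|P_{ac}f_a\rangle$, and
$$m^2\le\kappa\nu.\tag{3.2}$$

*Second*, $(I-P_{ac})\Phi=(I-P_{ac})(f_a+f_c)$ and $P_{ac}f_c=P_{ac}f_a$. This vector thus has squared norm $2+2m-4\kappa$. Lemma 3.1, applied to $\Phi$, gives $n(1+m-2\kappa)\ge\gamma_{n+1}(1+nm)$. Equivalently,
$$2n\kappa\le k(\beta-\eta nm).\tag{3.3}$$

*Third*, consider $M'=\Pi_BW_{ab}\Pi_B$ on $\operatorname{ran}\Pi_B$. This is $M_k$ tensored with the identity on copy $c$. By induction,
$$(\mu_kI-M')(I+kM')\ge-(1-\mu_k)\,n\,\Pi_{B\cup\{a\}}.$$
We have $\langle f_a|M'|f_a\rangle=m$ and $\|M'f_a\|^2=\nu$. Moreover,
$$\|\Pi_{B\cup\{a\}}f_a\|=\|\Pi_{B\cup\{a\}}W_{ac}f_c\|=\|M_nf\|.$$
Taking the expectation in $f_a$ therefore yields
$$k\nu\le\mu_k+(k\mu_k-1)m+(1-\mu_k)\,n\,\|M_nf\|^2.\tag{3.4}$$

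Let $y/n$ be the top of the spectrum in question. We may assume $y>0$. Let $f$ run through approximate eigenvectors, so that $m$ and $\|M_nf\|$ both tend to $y/n$. Multiply (3.4) by $nk\gamma_k$ and use (3.1) together with $k\mu_k-1=-(k-1)\eta/\gamma_k$. In the limit,
$$nk^2\gamma_k\,\nu\le R(y):=n\beta-k(k-1)\eta y+(k-1)\gamma_ny^2.$$
Combining this with (3.2) and (3.3) gives $2k\gamma_ky^2\le(\beta-\eta y)R(y)$.

Using $\beta+\eta=1$, $\gamma_n=\beta+k\eta$ and $\gamma_k=\beta+(k-1)\eta$, a comparison of coefficients shows that
$$(\beta-\eta y)R(y)-2k\gamma_ky^2=(\beta-\gamma_ny)(1+y)\big(n\beta+(k-1)\eta y\big).$$
The last two factors are positive. Hence $y\le\beta/\gamma_n$, that is, $y/n\le\mu_n$. ∎

For $0\ne x\in V_n$ and a pure state $\psi$, let
$$u(x,\psi)=1-\frac{\|(I\otimes\langle\psi|)x\|^2}{\|x\|^2}.$$
This is the probability that a given copy of $x$ is found orthogonal to $\psi$.

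**Lemma 3.3 (Adding a copy).** *Let $0\ne x\in V_n$ and $x'=\Pi_{n+1}(x\otimes\psi)$. Then*
$$u(x',\psi)\le1-\frac{\|x'\|^2}{\|x\|^2}\le\frac{u(x,\psi)}{1-\mu_n},$$
*where the first inequality assumes $x'\ne0$ and the second assumes $n\ge2$.*

*Proof.* The first inequality follows from $\|x'\|^2=\langle x\otimes\psi|x'\rangle\le\|x\|\,\|(I\otimes\langle\psi|)x'\|$. For the second, Theorem 3.2 gives
$$\|(I\otimes\langle\psi|)x\|^2=\langle x\otimes\psi|M_n|x\otimes\psi\rangle\le\mu_n\|x\|^2+(1-\mu_n)\|x'\|^2.\qquad∎$$

Fix $\psi$ and put $\Delta_n=1-p_n(\psi)/p_{n-1}(\psi)$. Apply Lemma 3.3 to the vectors $\Pi_n\psi^{\otimes n}$ and use (3.1). Whenever $n\ge2$ and $p_n(\psi)>0$, we obtain
$$u(\Pi_n\psi^{\otimes n},\psi)\le\Delta_n,\qquad\frac{\gamma_{n+1}}{n}\Delta_{n+1}\le\frac{\gamma_n}{n-1}\Delta_n.\tag{3.5}$$

## 4 Testing below the threshold

### 4.1 Soundness

We first relate the probabilities $p_n$ to the fidelity.

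**Lemma 4.1.** *For any test on any Hilbert space, $F(\psi)^2\ge\limsup_np_n(\psi)^{1/n}$.*

*Proof.* For $w\in\mathcal H^{\otimes k}$, define an operator on $\bigoplus_nV_n$ by $T_wx=\Pi_{n+k}(x\otimes w)$ for $x\in V_n$. Then $\|T_w\|\le\|w\|$, and $T_vT_{v'}=T_{v\otimes v'}=T_{v'}T_v$ for $v,v'\in\mathcal H$. Since $T_\psi^n1=\Pi_n\psi^{\otimes n}$, the spectral radius $\rho$ of $T_\psi$ satisfies $\rho^2\ge\limsup_np_n(\psi)^{1/n}$. We may assume $\rho>0$.

By Gelfand theory, the commutative unital Banach algebra generated by the $T_v$ has a character $\chi$ with $|\chi(T_\psi)|=\rho$. Characters are contractive, so $\chi(T_v)=\langle g|v\rangle$ for a vector $g$ with $0<\|g\|\le1$. By linearity and continuity, $\chi(T_w)=\langle g\otimes g|w\rangle$ for all $w\in\mathcal H^{\otimes2}$.

If $Pw=0$, then $T_w=0$. Hence $g\otimes g\in\operatorname{ran}P$, so $g/\|g\|\in\mathcal G$ and $F(\psi)\ge|\langle g|\psi\rangle|=\rho$. ∎

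*Proof of (1.2).* We may assume $p_n(\psi)>0$. Fix $2\le j\le n$ and let $c=\gamma_j\Delta_j/(j-1)$. We claim that
$$c\ge\eta(1-F(\psi)^2).\tag{4.1}$$
This is clear if $c\ge\eta$. Otherwise, (3.5) and $\gamma_i\ge(i-1)\eta$ show inductively that $\Delta_i\le c/\eta<1$ for all $i\ge j$. Lemma 4.1 then gives $F(\psi)^2\ge1-c/\eta$, which is (4.1). Substituting (4.1) into $p_n=\prod_{j=2}^n(1-\Delta_j)$ proves (1.2). ∎

**Corollary 4.2.** *The following bounds hold for any number of modes or subsystems.*

| Two-copy test | $\alpha$ | Acceptance probability |
|---|---|---|
| Fermionic and mean-zero bosonic Gaussian states [1] | $7/12$ | $\le(3+F^2)/4$ |
| Slater determinants [2] | $5/9$ | $\le(2+F^2)/3$ |
| Coherent states [1] and product states [5] | $1/2$ | $\le(1+F^2)/2$ |

*Proof.* The gaps are computed in [1, Sections 4–6] and [2, Section 5], except for the product test. There $P$ is a tensor product of symmetric projections, so $M_P$ is a tensor product of operators with spectrum in $\{1,-\frac12\}$. Its eigenvalues other than $1$ lie in $[-\frac12,\frac14]$, and Lemma 2.1 gives $\alpha=\frac12$. Now apply (1.3). ∎

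### 4.2 Examples with equality

Suppose that $1-p(\psi)=\eta(1-F(\psi)^2)$. The sequence $\gamma_j\Delta_j/(j-1)$ starts at this value and is nonincreasing by (3.5). By (4.1) it is constant, so (1.2) is an equality for every $n$. It therefore suffices to attain (1.3).

In each row of the following table, $F(\psi)^2=1/r$.

| $\alpha$ | $\mathcal H$ | Test | $\sqrt r\,\psi$ | $1-p(\psi)$ |
|---|---|---|---|---|
| $1/3$ | $\mathbb C^r$ | $\operatorname{ran}P=\operatorname{span}\{e_i\otimes e_i\}$ | $\sum_ie_i$ | $1-\frac1r$ |
| $4/9$ | $\operatorname{Sym}^2\mathbb C^r$ | $\operatorname{ran}P=\operatorname{Sym}^4\mathbb C^r$ | $\sum_ie_i\otimes e_i$ | $\frac23(1-\frac1r)$ |
| $1/2$ | $\mathbb C^r\otimes\mathbb C^r$ | product test | $\sum_ie_i\otimes e_i$ | $\frac12(1-\frac1r)$ |
| $5/9$ | $\bigwedge^2\mathbb C^{2r}$ | $\operatorname{ran}Q=\bigwedge^4\mathbb C^{2r}$ | $\sum_ie_{2i-1}\wedge e_{2i}$ | $\frac13(1-\frac1r)$ |

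In the first row, $M_P$ has spectrum in $\{0,1\}$. The gap in the third row was found above.

In the second row, $M_P$ represents the double coset of $S_4\times S_2$ in $S_6$ that moves a pair to a disjoint pair. Its eigenvalues are among the normalized eigenvalues $1,-\frac12,\frac16$ of the Kneser graph on the two-element subsets of six points. The same holds for $M_Q$ in the last row, because exchanging two pairs is an even permutation. Lemma 2.1 gives the stated values of $\alpha$.

For the last three rows, regard a state as a matrix $A$ of unit Frobenius norm and let $s=\operatorname{tr}[(AA^\dagger)^2]$. Expanding the projections into permutations gives $p=(1+2s)/3$, $p=(1+s)/2$ and $1-p=(1-2s)/3$, respectively. Thus $\mathcal G$ consists of the matrices of rank one, one and two. The values of $p$ and $F$ now follow from the singular values of $\psi$.

**The quadric.** On $\mathbb C^D$, let $Q=|\Omega\rangle\langle\Omega|$, where $\Omega=D^{-1/2}\sum_ie_i\otimes e_i$. Then $M_Q=I/D$, so the test is $\frac23(1-\frac1D)$-gapped and $\eta=2/D$. We have $1-p(\psi)=|\psi^T\psi|^2/D$. Hence $\mathcal G$ consists of the vectors $h=(v+\mathrm iw)/\sqrt2$ with $v,w$ real and orthonormal.

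Let $g=(e_1+\mathrm ie_2)/\sqrt2$. For $0\le\varepsilon\le1/\sqrt2$, define
$$\psi_\varepsilon=\sqrt{1-\varepsilon^2}\,g+\varepsilon\bar g=ae_1+\mathrm ibe_2,\qquad a,b\ge0.$$
For $h\in\mathcal G$ we have $\operatorname{Re}\langle h|\psi_\varepsilon\rangle=(av_1+bw_2)/\sqrt2\le(a+b)/\sqrt2$, with equality at $h=g$. Therefore
$$F(\psi_\varepsilon)^2=1-\varepsilon^2,\qquad1-p(\psi_\varepsilon)=\frac{4\varepsilon^2(1-\varepsilon^2)}D.\tag{4.2}$$
Taking $\varepsilon=1/\sqrt2$ attains (1.3) and completes the proof of Theorem 1.2. ∎

For $p>3\alpha/2$, [1, Theorem 3.4] gives an arcsine estimate that is stronger than (1.3). By (4.2), the quadric attains that estimate throughout its range. At the endpoint, $\psi_{1/\sqrt2}=e_1$ minimizes $p$, so it is a critical point with $p=3\alpha/2$.

### 4.3 Sample complexity

*Proof of Theorem 1.1, part 1.* We have $\frac{k\eta}{1+(k-1)\eta}\ge\frac12\min\{k\eta,1\}$. Keeping only the factors with $k\ge j$ in (1.2), an $\varepsilon$-far state satisfies
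$$p_{2j}(\psi)\le\exp\big(-\tfrac12\varepsilon^2\min\{j^2\eta,j\}\big).$$
This is at most $\delta$ once $j\ge2L/\varepsilon^2+\sqrt{2L/\eta}/\varepsilon$.

For the lower bound, take the quadric with $D=\lfloor2/\eta\rfloor\ge1/\eta$, which is $\alpha$-gapped. The real orthogonal group $\mathrm O(D)$ preserves $\mathcal G$, and $V_n$ is the space of traceless symmetric tensors. By the theory of spherical harmonics, $\operatorname{Sym}^n\mathbb C^D$ is multiplicity-free under $\mathrm O(D)$, with $V_n$ as one irreducible summand.

Averaging $n$ copies of $g$ over the group therefore gives $\Pi_n/\dim V_n$. Averaging $n$ copies of $\psi_\varepsilon$ gives an operator that dominates $p_n(\psi_\varepsilon)\Pi_n/\dim V_n$. Every $n$-copy tester must consequently satisfy
$$\delta\ge(1-\delta)\,p_n(\psi_\varepsilon).$$

Suppose that $n\le D/(8\varepsilon^2)$. By (3.5) and (4.2), $\Delta_j\le4(j-1)\varepsilon^2/D\le\frac12$ for $j\le n$. Hence $p_n(\psi_\varepsilon)\ge e^{-4n^2\varepsilon^2/D}$. We conclude that every tester has
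$$n\ge\min\Big\{\frac D{8\varepsilon^2},\frac{\sqrt{DL}}{3\varepsilon}\Big\}.$$
For $L\le D$ this is $\Omega(\sqrt{DL}/\varepsilon)$. For $L>D$ that bound follows from Lemma 2.2, which also supplies the term $L/\varepsilon^2$. ∎

## 5 Testing at the threshold

### 5.1 A tester with $O(\sqrt d)$ copies

Let $P$ be $\frac23$-gapped and $\dim\mathcal H=d$. Now $\mu_n=1/n$, and iterating Lemma 3.3 gives the following. If $2\le n\le N$, $0\ne x\in V_n$ and $\frac{N-1}{n-1}u(x,\psi)<1$, then some nonzero $x'\in V_N$ satisfies
$$u(x',\psi)\le\frac{N-1}{n-1}\,u(x,\psi).\tag{5.1}$$

Call $\psi$ *$n$-feasible* if $u(x,\psi)\le2d/n$ for some nonzero $x\in V_n$. We use the metric $\operatorname{dist}(\phi,\psi)=(2-2|\langle\phi|\psi\rangle|)^{1/2}$, which dominates the trace distance.

**Lemma 5.1 (Measuring half of the copies).** *For every unit vector $x\in V_{2n}$ and every pure state $\psi$, there is an $n$-feasible state $\phi$ with $\operatorname{dist}(\phi,\psi)^2\le4d/n+4u(x,\psi)$.*

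*Proof.* Let $D_n=\binom{n+d-1}n$. Measure the first $n$ copies of $x$ with the POVM $D_n|\phi\rangle\langle\phi|^{\otimes n}\,\mathrm d\phi$, where $\mathrm d\phi$ is the uniform probability measure. The remaining state $y_\phi$ lies in $V_n$. Since $x$ is symmetric,
$$\mathbb E\,u(y_\phi,\phi)=1-\frac{D_n}{D_{n+1}}=\frac{d-1}{n+d}<\frac dn.$$
The measurement does not change the average state of the other copies, so $\mathbb E\,u(y_\phi,\psi)=u(x,\psi)$.

By Markov's inequality, some outcome satisfies both $u(y_\phi,\phi)\le2d/n$ and $u(y_\phi,\psi)\le2u(x,\psi)$. The operator $|\phi\rangle\langle\phi|+|\psi\rangle\langle\psi|$ has norm $1+|\langle\phi|\psi\rangle|$. Evaluating it on one copy of $y_\phi$ gives $1-|\langle\phi|\psi\rangle|\le u(y_\phi,\phi)+u(y_\phi,\psi)$. ∎

**Proposition 5.2.** *If $\psi$ is $N$-feasible, then $1-F(\psi)^2\le529\,d/N$.*

*Proof.* We may assume $N>529d$. Suppose that $\phi$ is $n$-feasible with $n\ge N$. By (5.1), some $x\in V_{4n}$ has $u(x,\phi)\le10d/n$. Lemma 5.1 then gives a $2n$-feasible state within distance $\sqrt{42d/n}$ of $\phi$.

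Starting from $\phi_0=\psi$, we obtain $2^jN$-feasible states $\phi_j$. They converge to a state $\phi_\infty$ with
$$\operatorname{dist}(\psi,\phi_\infty)\le\sum_{j\ge0}\sqrt{\frac{42d}{2^jN}}\le23\sqrt{\frac dN}.$$
The two-copy marginal of any unit vector $x\in V_n$ is at most $P$, so a union bound gives $p(\phi)\ge1-2u(x,\phi)$. Hence $p(\phi_j)\to1$ and $\phi_\infty\in\mathcal G$. ∎

*Proof of the upper bound in Theorem 1.1, part 2.* Let $N=\lceil530d/\varepsilon^2\rceil$. An $\varepsilon$-far state $\psi$ is not $N$-feasible. By (3.5) and (5.1), it follows that $\frac{N-1}{n-1}\Delta_n>2d/N$ whenever $2\le n\le N$ and $p_n(\psi)>0$. Therefore
$$p_n(\psi)\le\exp\Big(-\frac{d\,n(n-1)}{N^2}\Big)\qquad(n\le N).$$
If $L\le d/2$, use $n=\lceil N\sqrt{L/d}\rceil+1\le N$ copies. Otherwise repeat the $N$-copy test $\lceil2L/d\rceil$ times, using $p_N(\psi)\le e^{-d/2}$. The costs are $O(\sqrt{dL}/\varepsilon^2)$ and $O(L/\varepsilon^2)$, respectively. ∎

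### 5.2 A matching lower bound

*Proof of the lower bound in Theorem 1.1, part 2.* Let $k=\lfloor(d-1)/2\rfloor$. Take a basis consisting of $|0\rangle$ and the vectors $|j,b\rangle$ with $j\in[k]$ and $b\in\{0,1\}$. The test measures both copies in this basis and rejects if the outcomes are $(j,0)$ and $(j,1)$ for some $j$. The three projections commute, so the test is $\frac23$-gapped.

The set $\mathcal G$ consists of the states supported on at most one of $|j,0\rangle,|j,1\rangle$ for each $j$. For $s\in\{0,1\}^k$, consider
$$g_s=\sqrt{1-2\varepsilon^2}\,|0\rangle+\varepsilon\sqrt{\tfrac2k}\sum_j|j,s_j\rangle,\qquad\psi=\sqrt{1-2\varepsilon^2}\,|0\rangle+\tfrac\varepsilon{\sqrt k}\sum_{j,b}|j,b\rangle.$$
Then $g_s\in\mathcal G$ and $F(\psi)^2=1-\varepsilon^2$.

Apply independent uniform phases to the basis vectors, which preserves $F$. The averaged $n$-copy states become diagonal in the occupation number basis. A tester thus yields a classical procedure that distinguishes $n$ measurement samples of $g_s$, with $s$ uniform, from $n$ samples of $\psi$.

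Consider a sequence in the support of the first distribution with $t$ nonzero samples and $t-r$ distinct indices $j$. Its probabilities under the two distributions are
$$2^{-(t-r)}(1-2\varepsilon^2)^{n-t}(2\varepsilon^2/k)^t\qquad\text{and}\qquad(1-2\varepsilon^2)^{n-t}(\varepsilon^2/k)^t.$$
The second is $2^{-r}$ times the first. Under the first distribution, counting pairs with the same index gives $\mathbb E\,r\le2n^2\varepsilon^4/k$. So with probability at least $\frac12-\delta\geq\frac25$, the procedure accepts and $r\le4n^2\varepsilon^4/k$. Hence
$$\delta\ge\tfrac25\,2^{-4n^2\varepsilon^4/k},$$
which gives $n=\Omega(\sqrt{dL}/\varepsilon^2)$. Lemma 2.2 supplies the remaining term. ∎

## 6 Testing above the threshold

### 6.1 Making an arbitrary test gapped

**Theorem 6.1.** *Let $P$ be any test on a space $\mathcal H$ of finite dimension $d$, and let $k\ge1$ be an integer. There is a $(\frac23+\frac1k)$-gapped test on a space $\mathcal H'\supseteq\mathcal H$ of dimension at most $3k^2d$ whose fidelity function agrees on $\mathcal H$ with that of $P$.*

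*Proof.* Put $\mathcal K=\mathcal H\otimes\mathbb C^{k+1}$ and $\mathcal H'=\mathcal H\oplus(\mathcal K\otimes\mathbb C^k)$. Write vectors in $\mathcal H'$ as $(x,Z)$, where $Z$ is a matrix with $k$ columns, and identify symmetric two-tensors with symmetric matrices. For real $t$, define a linear map $\Gamma_t\colon\operatorname{Sym}^2\mathcal H'\to\operatorname{Sym}^2\mathcal K$ by
$$\Gamma_t\big((x,Z)^{\otimes2}\big)=ZZ^T+t\,Q(x\otimes x)\otimes I_{k+1}.$$
Let $P_t$ project onto $\ker\Gamma_t$, and let $Q_t=\Sigma_2-P_t$. Since $\Gamma_0$ is surjective, $Q_t$ is continuous near $t=0$.

The projection $Q_0$ is supported on $(\mathcal K\otimes\mathbb C^k)^{\otimes2}$. There it is the symmetric projection on $\mathcal K^{\otimes2}$ tensored with $|\Omega\rangle\langle\Omega|$ on $(\mathbb C^k)^{\otimes2}$. As for the quadric, the second factor contributes $1/k$, so $\|M_{Q_0}\|\le1/k$. Fix $t\ne0$ small enough that $\|M_{Q_t}\|\le3/(2k)$. By Lemma 2.1, $P_t$ is $(\frac23+\frac1k)$-gapped.

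A unit vector $(x,Z)$ passes $P_t$ with certainty exactly when
$$ZZ^T=-t\,Q(x\otimes x)\otimes I_{k+1}.$$
The left side has rank at most $k$. The right side is zero or has rank at least $k+1$. So both vanish, and $x$ is zero or a multiple of a state in $\mathcal G$. Conversely, $(x,0)$ passes for every $x\in\mathcal G$. The two fidelity functions therefore agree on $\mathcal H$. ∎

### 6.2 A property as hard as tomography

**Proposition 6.2.** *For every integer $v\ge3$ and every $0<\varepsilon\le\frac12$, there is a two-copy test in dimension $17v+1$ whose set $\mathcal G$ requires $\Omega(v/\varepsilon^2)$ copies to test with error $\frac1{10}$.*

*Proof.* Let $\ell=16v$ and $c=10^{-6}$. We first choose triples $(a_j,b_j,c_j)\in[v]^3$ for $j\in[\ell]$ such that, for uniform $s\in\{\pm1\}^v$, the signs
$$\chi_j(s)=s_{a_j}s_{b_j}s_{c_j}$$
are uniform and $\lfloor cv\rfloor$-wise independent. Pick all labels independently and uniformly. A given product of $t$ signs is constant only if its $3t$ labels split into equal pairs, which has probability at most $(3t/v)^{3t/2}$. Since
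$$\sum_{1\le t\le cv}\Big(\frac{e\ell}t\Big)^t\Big(\frac{3t}v\Big)^{3t/2}\le\sum_{t\ge1}4^{-t}<1,$$
suitable triples exist.

Use coordinates $(w,x,y)$ on $\mathbb C\oplus\mathbb C^\ell\oplus\mathbb C^v$. For $\lambda>0$, impose the equations
$$y_a^2=y_1^2,\qquad\lambda^2x_j^2=y_1^2,\qquad\lambda x_jy_{a_j}=y_{b_j}y_{c_j}\qquad(a\in[v],\ j\in[\ell]).$$
These are linear conditions on $(w,x,y)^{\otimes2}$, and we let $P$ project onto the symmetric tensors that satisfy them. Then $\mathcal G$ consists of the unit vectors of the form $(w,\xi\chi(s),\lambda\xi s)$ with $w,\xi\in\mathbb C$ and $s\in\{\pm1\}^v$.

For $\sigma\in\{\pm1\}^\ell$, put
$$\psi_\sigma=\big(\sqrt{1-4\varepsilon^2},\ 2\varepsilon\sigma/\sqrt\ell,\ 0\big).$$
Suppose that a tester uses $n\le cv/(800\varepsilon^2)$ copies. We compare two ensembles.

*Codewords.* As $\lambda\to0$, the distance from $\psi_{\chi(s)}$ to $\mathcal G$ tends to zero. Fix $\lambda$ so small that, for every $s$ and every $n$ in this range, $n$ copies of $\psi_{\chi(s)}$ are within trace distance $\frac1{10}$ of $n$ copies of a state in $\mathcal G$. These states are accepted with probability at least $\frac8{10}$.

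*Uniform signs.* By Hoeffding's inequality, a uniform $\sigma$ satisfies $|\langle\sigma,\chi(s)\rangle|\le\ell/2$ for all $s$, except with probability $2^{v+1}e^{-2v}<\frac1{10}$. For such $\sigma$,
$$F(\psi_\sigma)^2\le1-4\varepsilon^2+\varepsilon^2,$$
so $\psi_\sigma$ is $\varepsilon$-far. This ensemble is accepted with probability at most $\frac2{10}$.

Now project $\psi_\sigma^{\otimes n}$ onto the span of the basis tensors with at most $cv/2$ factors in $\mathbb C^\ell$. The discarded weight does not depend on $\sigma$, and by Markov's inequality it is at most $8n\varepsilon^2/(cv)\le\frac1{100}$. The normalized projection is thus within trace distance $\frac1{10}$ of $\psi_\sigma^{\otimes n}$.

The entries of its density matrix are polynomials in $\sigma$ of degree at most $cv$. They therefore have the same averages for uniform $\sigma$ and for $\sigma=\chi(s)$ with uniform $s$. The two acceptance probabilities differ by at most $\frac2{10}$, a contradiction. ∎

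*Proof of Theorem 1.1, part 3.* Let $k=\lceil(\alpha-\frac23)^{-1}\rceil$ and $v=\lfloor d/(54k^2)\rfloor$. If $v\ge3$, apply Theorem 6.1 to the test of Proposition 6.2. The result is an $\alpha$-gapped test in dimension at most $d$, and a tester for it is also a tester for the original property. Hence $\mathcal N=\Omega(d/(k^2\varepsilon^2))$. For $v<3$ this follows from Lemma 2.2, which also gives the term $L/\varepsilon^2$.

For the upper bound, pure state tomography with $O((d+L)/\varepsilon^2)$ copies returns an estimate at trace distance less than $\varepsilon/2$ with probability at least $1-\delta$ (see [17] and [18, Appendix A]). Accept if the estimate is at trace distance less than $\varepsilon/2$ from $\mathcal G$. ∎
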